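# Repulsion and Undecidability in a Gauss–Newton Method Based on Differentiable Exact Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Fukuda and Silva solve nonlinear programs by applying the semismooth Newton method to a system of equations derived from a differentiable exact penalty. They state local superlinear convergence, for large penalty parameters, under linear independence of the active gradients, the second-order sufficient condition and the nonsingularity of one reduced Hessian. We show that this statement holds with at most two degenerate constraints and fails with three. Our counterexample is a polynomial problem in four variables whose solution, for all large penalty parameters, repels the undamped iteration from every other point of a neighborhood. It also gives a negative answer to their question of whether the globalized algorithm eventually takes unit Newton steps. We then prove that, under the same assumptions, local convergence of the undamped iteration is undecidable, already for quartic objectives and linear constraints with rational coefficients, in unrestricted dimension. Both constructions also apply to the undamped Newton method for the minimum function.

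**Keywords** Exact penalty · Semismooth Newton method · Second-order sufficient condition · Maratos effect · Undecidability

## 1 Introduction

Differentiable exact penalties contain first derivatives of the problem data, so minimizing them by Newton's method requires third derivatives. Andreani, Fukuda and Silva [1] avoid this cost by dropping some terms from the gradient of the penalty and solving the resulting semismooth system. A main feature of their analysis is that it assumes neither strict complementarity nor the strong second-order sufficient condition. Here we ask how far the hypotheses of such a local convergence theorem can be weakened.

We find two limits. First, the assumption used in [1] is already too weak: it allows a solution that repels all nearby Newton sequences. Second, among the problems that satisfy this assumption, no decidable condition is both necessary and sufficient for local convergence. The reason is that, arbitrarily close to the solution, the changes of the estimated active set can simulate a Turing machine.

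Section 2 describes the method and reviews related work. In Sect. 3, we derive a homogeneous iteration that governs the Newton steps near a degenerate solution. The repelling example and its consequence for globalization appear in Sect. 4. Section 5 builds an optimization problem from a Turing machine, and Sect. 6 proves the undecidability results.

## 2 Preliminaries

We deal with problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^2$. We write $L$ for the Lagrangian, $Jg$ for the Jacobian of $g$, and LICQ for linear independence of the active gradients. Following Glad and Polak [2], let $\lambda(x)$ minimize

$$\|\nabla_xL(x,\lambda)\|^2+\zeta^2\sum_{i=1}^m g_i(x)^2\lambda_i^2$$

over $\lambda$. The penalty of Di Pillo and Grippo [3] and the mapping of André and Silva [4] are, respectively,

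$$w_c(x):=f(x)+\frac1{2c}\Big(\|\max\{0,\lambda(x)+cg(x)\}\|^2-\|\lambda(x)\|^2\Big),$$

$$W_c(x):=\nabla f(x)+Jg(x)^T\max\{0,\lambda(x)+cg(x)\},$$

with $c>0$. The method of [1] applies semismooth Newton steps to $W_c(x)=0$ and uses $w_c$ as a merit function. There $\zeta>0$, but our examples also allow $\zeta=0$.

**Definition 2.1** A set $F\subseteq\{1,\dots,m\}$ is *admissible* at $x$ if $\lambda_i(x)+cg_i(x)$ is nonpositive for $i\in F$ and nonnegative for $i\notin F$. A *Newton step* is

$$x^+=x-JW_c^F(x)^{-1}W_c(x),\qquad W_c^F:=\nabla f+\sum_{i\notin F}(\lambda_i+cg_i)\nabla g_i,$$

with any admissible $F$. A *Newton sequence* is generated by such steps, and it remains constant if it reaches a KKT point.

Every element of the B-subdifferential $\partial_BW_c(x)$ equals $JW_c^F(x)$ for some admissible $F$ [5, Sect. 4.6]. Our results therefore cover every rule for choosing that element.

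**Definition 2.2** A KKT point $x^*$ is *stable* if, for each neighborhood $V$ of $x^*$, all Newton sequences that start close enough to $x^*$ are well defined and stay in $V$. The method is *locally convergent* if, in addition, all those that start close enough converge to $x^*$.

Let $(x^*,\lambda^*)$ be a KKT pair with active set $I^*$. Let $I_0^*:=\{i\in I^*:\lambda_i^*=0\}$ be the set of *degenerate* constraints, and put $H^*:=\nabla^2_{xx}L(x^*,\lambda^*)$. For $I\subseteq I_0^*$, let $P_I$ be the orthogonal projection onto

$$U_I:=\{d:\langle\nabla g_i(x^*),d\rangle=0,\ i\in I^*\setminus I\}.$$

The pair is *weakly regular* if $P_IH^*$ is injective on $U_I$ for every $I\subseteq I_0^*$. For large $c$, LICQ and weak regularity make all elements of $\partial_BW_c(x^*)$ nonsingular. This is shown in [1, Sect. 6] by an argument credited to Facchinei, Kanzow and Palagi, and local Q-superlinear convergence then follows from [6]. Theorem 6.2 of [1] asserts the same nonsingularity under hypotheses equivalent to the following.

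**Assumption 2.1** LICQ holds at $x^*$, the map $P_{I_0^*}H^*$ is injective on $U_{I_0^*}$, and the second-order sufficient condition holds. The latter means that $\langle H^*d,d\rangle>0$ for all nonzero $d\in U_{I_0^*}$ such that $\langle\nabla g_i(x^*),d\rangle\le0$ for all $i\in I_0^*$.

This is more than enough for other methods, such as sequential quadratic programming with suitably localized subproblem solutions [7] and active-set Newton methods [8]. For semismooth Newton methods, singular generalized Jacobians are a known obstacle, and recent work handles them with regularization or correction steps [9, 10]. Some examples of failure are also known. Kummer's example (see [11]) uses a function that is not semismooth, and the cycles of Ben Gharbia and Gilbert [12] occur away from the solution. For smooth equations, Griewank and Osborne [13] studied Newton's method at singular roots through a homogeneous limit iteration. We adapt their idea in Sect. 3.

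On the side of computability, Hooper [14] proved that mortality of Turing machines is undecidable. Blondel et al. [15] transferred his result to piecewise affine maps, using a planar encoding of the kind introduced by Moore [16]. More recently, Korda [17] and Shevchenko, Liu and Liu [18] proved undecidability of stability properties of polynomial vector fields. In those works the dynamics can be designed directly. In ours, it must arise from Newton steps at a minimizer satisfying Assumption 2.1. We know of no earlier result on undecidability, or on repulsion from all nearby points, in this setting.

## 3 Constructing the Limit Iteration

Our examples share one form. Let $z=(\xi,u)$, where $\xi\in\mathbb R^m$ and $u$ is a scalar variable that may be absent. Given a nonsingular matrix $C$, set $x=(C\xi,u)$, $g(x)=-\xi$ and $f(x)=\varphi(z)$, where

$$\varphi(z)=\tfrac12\langle Q\xi,\xi\rangle+\tfrac12u^2+\tfrac13u^3+T(z)+\tilde\varphi(z). \tag{1}$$

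Here $T$ is a homogeneous quartic, and $\tilde\varphi$ is a polynomial whose terms have degree at least five. The matrix $Q$ is symmetric and nonsingular, with nonnegative entries and unit diagonal.

The origin is a KKT point at which all constraints are degenerate. Since $\langle Q\xi,\xi\rangle\ge\|\xi\|^2$ for $\xi\ge0$, it satisfies Assumption 2.1. It is the only KKT point and the global minimizer whenever

$$\langle\nabla\varphi(z),z\rangle>0\quad\text{for all feasible }z\ne0. \tag{2}$$

From now on, $r:=\|z\|$, and constants in $O(\cdot)$ may depend on the problem, $c$ and $\zeta$. With $B:=C^TC$ and $\Xi:=\operatorname{diag}(\xi)$, the normal equations for the estimate give $\lambda=(I+\zeta^2B\Xi^2)^{-1}\nabla_\xi\varphi$. Thus $F$ is admissible when

$$\chi(z):=c\xi-\lambda=(cI-Q)\xi+O(r^3) \tag{3}$$

is nonnegative on $F$ and nonpositive elsewhere. We call $F$ *compatible* with $z$ when $(cI-Q)\xi$ has these signs.

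Newton steps are invariant under linear changes of variables and equations. We may therefore work in the variable $z$ and replace $W_c^F$ by $\Phi:=\operatorname{diag}(C^T,1)W_c^F$, whose components are

$$\partial_i\varphi\quad(i\in F),\qquad c\xi_i+\zeta^2[B\Xi^2\lambda]_i\quad(i\notin F),\qquad\partial_u\varphi. \tag{4}$$

Identifying $v\in\mathbb R^m$ with $(v,0)$, define

$$\mathcal K_F:=\{v:\ v_i=0\ (i\notin F),\ [Qv]_i=0\ (i\in F)\}.$$

We call $F$ *singular* if $\mathcal K_F\ne\{0\}$, that is, if the principal submatrix $Q_{FF}$ is singular.

**Assumption 3.1** We have $\langle\nabla^2T(z)v,v\rangle>0$ for all $z\ne0$, all $F$ and all nonzero $v\in\mathcal K_F$.

Consider the cubic map

$$\Gamma(z):=\nabla_\xi T(z)-\frac{\zeta^2}{c}QB\Xi^2Q\xi .$$

If Assumption 3.1 holds and $\zeta^2/c$ is small, compactness gives $\langle v,J\Gamma(z)v\rangle>0$ for the same $z$ and $v$. Hence there is a unique $N_F(z)\in\mathcal K_F$ such that

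$$\langle v,J\Gamma(z)N_F(z)\rangle=2\langle v,\Gamma(z)\rangle\quad\text{for all }v\in\mathcal K_F. \tag{5}$$

Set $N_F(0):=0$. The map $N_F$ is positively homogeneous of degree one and smooth outside the origin, so it is globally Lipschitz.

**Proposition 3.1** *Let Assumption 3.1 hold and let $\zeta^2/c$ be small enough. Then all Newton steps from small $z\ne0$ are well defined, and the step with set $F$ satisfies $z^+=N_F(z)+O(r^2)$.*

*Proof* The Newton system is

$$J\Phi(z)z^+=J\Phi(z)z-\Phi(z). \tag{6}$$

By (4), the matrix $A:=J\Phi(0)$ has kernel $\mathcal K_F$. For $v\in\mathcal K_F$, put $\tilde v:=v-Qv/c$. Since $v$ is supported on $F$ and $Qv$ on its complement, (4) gives

$$\langle\tilde v,\Phi(z)\rangle=\langle v,\nabla_\xi\varphi\rangle-\langle Qv,\xi\rangle-\frac{\zeta^2}{c}\langle Qv,B\Xi^2\lambda\rangle=\langle v,\Gamma(z)\rangle+O(r^4),$$

with an analytic remainder. In particular, $A^T\tilde v=0$. The map $v\mapsto\tilde v$ is injective, so these vectors fill the kernel of $A^T$.

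Project (6) onto the range of $A$. Also take its inner product with $\tilde v/r^2$, for $v$ in a basis of $\mathcal K_F$, and use $J\Gamma(z)z=3\Gamma(z)$. This yields the equivalent square system

$$(A+O(r))z^+=O(r^2)\quad\text{in the range of }A,$$

$$\langle v,(J\Gamma(z/r)+O(r))z^+\rangle=2r\langle v,\Gamma(z/r)\rangle+O(r^2).$$

Without the remainders, this system has the unique solution $N_F(z)=O(r)$, and its inverse is bounded uniformly in the unit vector $z/r$. The perturbed system is therefore nonsingular for small $r$, and its solution differs from $N_F(z)$ by $O(r^2)$. □

**Definition 3.1** A *limit sequence* satisfies $z^{k+1}=N_{F_k}(z^k)$, where each $F_k$ is compatible with $z^k$.

**Lemma 3.1** *In the setting of Proposition 3.1, suppose that there is $\bar k$ such that $z^{\bar k}=0$ for every limit sequence. Then the method is locally convergent. Moreover, $\|z^{k+\bar k}\|=o(\|z^k\|)$ along Newton sequences that start near the origin, so the rate is R-superlinear.*

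*Proof* Near the origin, a Newton step increases the norm by at most a constant factor. It thus suffices to prove that $\|z^{\bar k}\|=o(\|z^0\|)$, uniformly over Newton sequences, as $z^0\to0$.

If this fails, there are Newton sequences with $z^0\to0$ and $\|z^{\bar k}\|\ge\varepsilon\|z^0\|>0$. Passing to a subsequence, we may assume that they use the same sets $F_0,\dots,F_{\bar k-1}$, and that $z^k/\|z^0\|$ converges for each $k\le\bar k$. By (3) and Proposition 3.1, the limits begin a limit sequence whose term of index $\bar k$ is nonzero. This is a contradiction. □

## 4 A Repelling Solution and Globalization

We first identify a case in which Theorem 6.2 of [1] is valid.

**Proposition 4.1** *If Assumption 2.1 holds and $|I_0^*|\le2$, then $(x^*,\lambda^*)$ is weakly regular.*

*Proof* Suppose that $P_IH^*d=0$ for some nonzero $d\in U_I$. Then $\langle H^*d,d\rangle=0$. Applying the second-order sufficient condition to $d$ and $-d$, we see that $\langle\nabla g_i(x^*),d\rangle$ takes both signs as $i$ ranges over $I$. Hence $|I|\ge2$, so $I=I_0^*$, which contradicts Assumption 2.1. □

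We now take $m=3$, $C=I$, $p:=-(1,5,2)$, and

$$Q=\begin{bmatrix}1&1&1\\1&1&2\\1&2&1\end{bmatrix},\qquad\tilde\varphi(z)=u\|\xi\|^4+M\|z\|^6, \tag{7}$$

$$T(z)=\tfrac32\xi_1^4-4\xi_1(\xi_2^3+\xi_3^3)-\tfrac54(\xi_2^4+\xi_3^4)+\tfrac12\xi_2^2\xi_3^2+\tfrac12u^2\xi_1^2+u^3\langle p,\xi\rangle. \tag{8}$$

On the feasible set, $\langle\nabla\varphi(z),z\rangle\ge r^2-K(r^3+r^4+r^5)+6Mr^6$, with $K$ independent of $M$. We fix $M$ so large that (2) holds.

We have $\det Q=-1$. The only singular sets are $\{1,j\}$ for $j=2,3$, and $\mathcal K_{\{1,j\}}$ is spanned by $v_j:=e_1-e_j$. Moreover,

$$(cI-Q)v_2=(c,-c,1),\qquad(cI-Q)v_3=(c,1,-c). \tag{9}$$

So the kernel vector of each singular set selects the other singular set. For $\{j,l\}=\{2,3\}$ and $D_j:=\partial_1-\partial_j$, differentiation gives

$$\begin{aligned}D_jT&=6\xi_1^3+12\xi_1\xi_j^2+\xi_j^3-\xi_j\xi_l^2-4\xi_l^3+u^2\xi_1+(p_1-p_j)u^3,\\ D_j^2T&=2\xi_1^2+(4\xi_1-3\xi_j)^2+\xi_l^2+u^2.\end{aligned} \tag{10}$$

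In particular, Assumption 3.1 holds.

**Lemma 4.1** *Fix $\zeta\ge0$ and a sufficiently large $c$. There is $\eta>0$ such that the following hold for all Newton steps from small $z\neq0$. Here $\mathcal T$ is the set of nonzero points whose angle with $v_2$ or $v_3$ is less than $\eta$.*

(a) *If $z\in\mathcal T$, then $z^+\in\mathcal T$ and $\|z^+\|\ge1.01\,r$.*

(b) *If $F$ is singular and $u\ge-\eta r$, then $z^+\in\mathcal T$.*

(c) *If $F$ is singular and $u<-\eta r$, then $u^+>0$.*

(d) *If $F$ is nonsingular, then $z^+=O(r^2)$, $\xi^+=O(r^3)$ and $u^+\ge\frac13(u^2+\|\xi\|^4)$.*

*Proof* Write $N_{\{1,j\}}(z)=\tau_j(z)v_j$. By (5), $\tau_j\to2D_jT/D_j^2T$ uniformly on the unit sphere as $c\to\infty$.

(a) By (3) and (9), only $\{1,j\}$ is admissible at small points with direction close to $v_l$. By (10), $\tau_j(v_l)\to20/19$. For large $c$ and small $\eta$, the claim follows from Proposition 3.1.

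(b) We have $p_1>p_j$, and $\xi_j\xi_l^2\le\frac13\xi_j^3+\frac23|\xi_l|^3$ when $\xi_j\ge0$. Hence $D_jT>0$ at all nonzero points of the orthant $\xi_1,\xi_j,u\ge0\ge\xi_l$. The unit vectors that have $u\ge0$ and are compatible with $\{1,j\}$ form a compact set, which lies within distance $\|Q\|/c$ of this orthant. For large $c$, the function $\tau_j$ has a positive lower bound on a neighborhood of that set. If $\eta$ and $r$ are small, $z/r$ belongs to this neighborhood, and Proposition 3.1 gives $z^+\in\mathcal T$.

(c) We have

$$\partial_u\varphi=u+u^2+u\xi_1^2+\|\xi\|^4+3u^2\langle p,\xi\rangle+6Mur^4,$$

so the last row of (6) reads

$$(1+O(r))u^+=u^2+2u\xi_1^2+3\|\xi\|^4+O\big(u^2r+r^5+r^2\|\xi^+\|\big). \tag{11}$$

Since $\xi^+=O(r)$, the right-hand side is $u^2+O(r^3)$. This is positive when $|u|>\eta r$.

(d) Here $N_F=0$, so $z^+=O(r^2)$. The first $m$ components of $\Phi$ have no quadratic terms, and their linear part is an invertible function of $\xi$. Thus $\xi^+=O(r^3)$, and the remainder in (11) is $o(u^2+\|\xi\|^4)$. It remains to use $2|u|\xi_1^2\le\frac12u^2+2\|\xi\|^4$. □

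We now show that no Newton sequence can stay near the origin while avoiding $\mathcal T$.

**Theorem 4.1** *In the problem defined by (1), (7) and (8), the origin is the global minimizer and the only KKT point, and it satisfies Assumption 2.1. For every $\zeta\ge0$ and every sufficiently large $c$, there is a ball $V$ centered at the origin such that:*

(a) *All Newton steps from $V\setminus\{0\}$ are well defined, and none ends at the origin.*

(b) *Every Newton sequence that starts in $V\setminus\{0\}$ leaves $V$.*

*Proof* Choose $V$ so that Proposition 3.1 and Lemma 4.1 apply, and so that steps with nonsingular $F$ at least halve the norm. This gives (a).

Suppose that a Newton sequence with $z^0\ne0$ stays in $V$. By Lemma 4.1(a), it never enters $\mathcal T$. Parts (b)–(d) of the lemma then show, by induction, that $u^k>0$ and $F_k$ is nonsingular for all $k\ge1$. Consequently,

$$z^k\to0,\qquad u^{k+1}\ge\tfrac13(u^k)^2,\qquad\xi^{k+1}=O(\|z^k\|^3). \tag{12}$$

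We derive a contradiction in three steps.

*Step 1: the variable $u$ dominates.* By (12), $\log(1/u^k)=O(2^k)$. If $\|\xi^k\|>u^k$ for all large $k$, then (12) makes $\log(1/\|\xi^k\|)$ grow at least as fast as a positive multiple of $3^k$. These statements are incompatible. Hence $\|\xi^k\|\le u^k$ for arbitrarily large $k$, and for such $k$,

$$\xi^{k+1}=O((u^k)^3)=O((u^{k+1})^{3/2}).$$

The inequality $\|\xi^k\|\le u^k$ therefore persists, and $\xi^k=O((u^k)^{3/2})$.

*Step 2: eventually $F_k=\emptyset$.* We omit the index $k$. For $i\in F$, system (6) and Step 1 give $[Q\xi^+]_i=2u^3p_i+o(u^3)$. For $i\notin F$, since $B=I$, it gives

$$(c+2\zeta^2\xi_i\lambda_i)\xi_i^+=\zeta^2\xi_i^2\big(\lambda_i+\langle\nabla\lambda_i,z-z^+\rangle\big)=O\big(\|\xi\|^2(\|\xi\|+u^3)\big). \tag{13}$$

Thus $\xi^+=2u^3(d^F+o(1))$, where $d^F$ is supported on $F$ and satisfies $[Qd^F]_i=p_i$ for $i\in F$. Since $z^+=O(u^2)$, formula (3) yields

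$$\chi(z^+)=2u^3\big((cI-Q)d^F+o(1)\big).$$

For $c>5$, this determines the next set whenever $F\ne\emptyset$:

| $F$ | $d^F$ | $(cI-Q)d^F$ | Next set |
|---|---|---|---|
| $\{1,2,3\}$ | $(4,-1,-4)$ | $(4c+1,\ 5-c,\ 2-4c)$ | $\{1\}$ |
| $\{1\}$ | $(-1,0,0)$ | $(1-c,\ 1,\ 1)$ | $\{2,3\}$ |
| $\{2,3\}$ | $(0,\frac13,-\frac83)$ | $(\frac73,\ \frac c3+5,\ 2-\frac{8c}3)$ | $\{1,2\}$ |
| $\{2\}$ | $(0,-5,0)$ | $(5,\ 5-5c,\ 10)$ | $\{1,3\}$ |
| $\{3\}$ | $(0,0,-2)$ | $(2,\ 4,\ 2-2c)$ | $\{1,2\}$ |

Each row leads to a singular set within three steps. So $F_k=\emptyset$ for all large $k$.

*Step 3: the empty set cannot persist.* If $\xi^k=O((u^k)^\alpha)$ with $\alpha\le3$, then (12) and (13) improve the exponent to $3\alpha/2$. Starting from $3/2$, we obtain $9/4$ and then $27/8>3$. Hence $\chi(z^k)=(u^k)^3(-p+o(1))$. All entries of this vector are positive for large $k$, so the empty set is not admissible. This contradicts Step 2. □

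*Remark* By (9), $\partial_BW_c(0)$ contains a singular matrix for every $c>0$, so the example contradicts [1, Theorem 6.2]. The proof given there reaches $P_IH^*d=0$ in its Eq. (24), and then invokes a hypothesis on $P_{I_0^*}H^*d$. For $I=\{1,2\}$ and $d=v_2$, the first vector is zero and the second is $-e_3$. By Proposition 4.1, three degenerate constraints are the fewest for which this can happen.

We turn to the globalized method, Algorithm 7.1 of [1]. It increases $c$ while a test function is positive, replaces the Newton direction by $-\nabla w_c$ if an angle or length test fails, and performs an Armijo search on $w_c$. Section 7 of [1] leaves open whether unit Newton steps are eventually taken, and calls the failure of this property the Maratos effect.

By Theorem 4.1, for fixed large $c$, any sequence of nonzero points that converges to our solution contains infinitely many steps that are not Newton steps. This holds for every globalization. We now check that the algorithm of [1] does produce such sequences.

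**Corollary 4.1** *Apply Algorithm 7.1 of [1] to the problem above with objective $\varphi/5$, using $\zeta>0$, zero stopping tolerance and trial stepsizes $1,\frac12,\frac14,\dots$. Let the initial penalty parameter $c_0$ be sufficiently large and outside a certain countable set. Then, from every small $z^0\ne0$, the algorithm generates an infinite sequence that converges to the solution, and it rejects the unit Newton step infinitely often.*

*Proof* Put $c:=5c_0$. The merit function and the system used by the algorithm are $w_c/5$ and $W_c/5$, where $w_c$ and $W_c$ refer to $\varphi$. By [1, Proposition 5.2], the test function is nonpositive near a KKT point satisfying LICQ once the parameter is large. So the parameter does not change near the origin.

We have $w_c=q+O(r^3)$ and $\nabla w_c=\nabla q+O(r^2)$, where

$$q(z):=\tfrac12u^2+\tfrac12\langle Q\xi,\xi\rangle+\tfrac1{2c}\big(\|\max\{0,Q\xi-c\xi\}\|^2-\|Q\xi\|^2\big).$$

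For large $c$, the function $q$ is positive on the unit sphere. Otherwise, letting $c\to\infty$ would give a unit vector with $\xi\ge0$ and $u^2+\langle Q\xi,\xi\rangle\le0$. Since $\langle\nabla q(z),z\rangle=2q(z)$, the origin is a strict local minimizer and an isolated stationary point of $w_c$.

Both search directions have length $O(r)$, and $w_c$ decreases, so the iterates stay near the origin. The angle and length tests make the directions gradient related. Hence all accumulation points are stationary [19, Proposition 1.2.1], and $z^k\to0$. By Theorem 4.1, it remains to show that no damped Newton step or gradient step ends at the origin.

If a Newton step damped by $t\le\frac12$ does so, then $z^+=(1-1/t)z$, and thus $\|z^+\|\ge r$. By Proposition 3.1, $F=\{1,j\}$ for some $j\in\{2,3\}$, and $z$ is within $O(r^2)$ of the line spanned by $v_j$. By (9), $\chi_1(z)$ and $\chi_j(z)$ then have opposite signs, so $F$ is not admissible.

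If a gradient step does so, then $\nabla q(z)=\nu z+O(r^2)$ for some $\nu\in\{5,10,20,\dots\}$. The linear pieces of $\nabla q$ have the matrices

$$H_F=\operatorname{diag}\big(Q+c^{-1}[(Q-cI)E_F(Q-cI)-Q^2],\ 1\big),$$

where $E_F$ projects onto the coordinates outside $F$. As a rational function of $c$, $\det(H_F-\nu I)$ has the leading term $c^{3-|F|}(1-\nu)\det(Q_{FF}-\nu I)$. This is nonzero because $\|Q\|\le4$. Outside a countable set of values of $c$, all the matrices $H_F-\nu I$ are therefore invertible. Their inverses are uniformly bounded, since they tend to zero as $\nu\to\infty$. This excludes $(H_F-\nu I)z=O(r^2)$ for small $z\ne0$. □

This is the Maratos effect in the sense of [1]. Its cause is the Newton iteration itself, so changing the merit function cannot remove it.

## 5 Encoding a Turing Machine

Theorem 4.1 invites the search for an additional hypothesis that describes exactly when the method converges locally. To show that no decidable one exists, we use the following result. A Turing machine is *mortal* if it halts from every state and every content of its two-way infinite tape.

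**Theorem 5.1** (Hooper [14]) *No algorithm decides whether a given Turing machine is mortal.*

We first put the machine in a form suited to quartic polynomials.

**Definition 5.1** A *threshold system* consists of a polynomial map $P:\mathbb R^d\to\mathbb R^d$ of degree at most three, a matrix $E$, and finitely many affine functions $\ell_j$, $j\in\mathcal J$, all with rational coefficients. A vector $\beta\in\{0,1\}^{\mathcal J}$ is a *signature* of $y$ if $\ell_j(y)\ge0$ whenever $\beta_j=1$, and $\ell_j(y)\le0$ whenever $\beta_j=0$. A *run* is a finite or infinite sequence in $[1,\infty)^d$ such that

$$y^{t+1}=P(y^t)+E\beta^t,\qquad\text{with }\beta^t\text{ a signature of }y^t.$$

**Lemma 5.1** *From a Turing machine, one can compute a threshold system and an integer $\bar y$ such that:*

(a) *If the machine is mortal, the lengths of the runs are bounded.*

(b) *Otherwise, there is an infinite run in $[2,\bar y]^d$ with $\inf_{j,t}|\ell_j(y^t)|>0$.*

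*Proof* We begin with the usual planar encoding [15, 16]. Number the states from $2$ and the symbols from $1$ to $\sigma$. Put $\kappa:=2\sigma+2$, $\pi_s(\alpha):=(2s+\alpha)/\kappa$ and $Z_s:=\pi_s([0,1])$. The $Z_s$ are disjoint closed subintervals of $(0,1)$. An infinite word $s_0s_1\cdots$ has the code $\sum_i2s_i\kappa^{-i-1}$, which lies in $Z_{s_0}$ at distance at least $\kappa^{-2}$ from its endpoints.

A configuration with state $q$ is coded by $\omega=(q+\alpha,2+\alpha')$. Here $\alpha$ codes the tape from the head rightwards, and $\alpha'$ codes the rest, read leftwards. For each instruction $(q,s)\mapsto(q^+,s^+,\text{move})$ and each symbol $s'$, define an affine map $\Omega$ on the rectangle $(q+Z_s)\times(2+Z_{s'})$. It replaces $q$ by $q^+$, and $(\alpha,\alpha')$ by

$$\big(\pi_s^{-1}\alpha,\ \pi_{s^+}\alpha'\big)\quad\text{or}\quad\big(\pi_{s'}\pi_{s^+}\pi_s^{-1}\alpha,\ \pi_{s'}^{-1}\alpha'\big)$$

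for a right or left move, respectively. An infinite computation gives an infinite orbit of $\Omega$ that stays at distance at least $\kappa^{-2}$ from the boundaries of the rectangles.

Conversely, decode any $\alpha\in[0,1]$ as follows. If $\alpha\in Z_s$, output $s$ and continue with $\pi_s^{-1}\alpha$. If $\alpha$ is in no $Z_s$, output $111\cdots$. The word of $\pi_s\alpha$ is then always $s$ followed by the word of $\alpha$. Hence any infinite orbit in the rectangles decodes to an infinite computation. If the machine is mortal, compactness therefore bounds the lengths of the orbits in the rectangles.

Let the $\ell_j$ be the functions $\omega_i-\gamma$, where $\gamma$ is an endpoint of the $i$th interval of some rectangle, $i=1,2$. Given a signature, the difference of the two bits associated with an interval belongs to $\{0,1\}$. It equals $1$ in the interior of the interval and $0$ outside the interval. Multiply each affine piece of $\Omega$ by its two differences, and add the results. This gives a polynomial map $\Pi(\omega,\beta)$ of degree at most three. For a signature $\beta$ of $\omega$, either $\Pi(\omega,\beta)=0$, or $\omega$ lies in a rectangle and $\Pi(\omega,\beta)=\Omega(\omega)$. The second case holds at interior points.

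Finally, take $y=(\omega,\omega',\beta')$ with the update

$$y^+=\big(\Pi(\omega',\beta'-\mathbf 2),\ \omega,\ \mathbf 2+\beta\big),\qquad\mathbf 2:=(2,\dots,2).$$

Along a run, $\omega^{t+2}=\Pi(\omega^t,\beta^t)\ne0$, so $\omega^{t+2}=\Omega(\omega^t)$. This proves (a). For (b), list each point of the orbit of an infinite computation twice, obtaining a sequence $\bar\omega^t$ with signatures $\bar\beta^t$. Then $y^t=(\bar\omega^{t+1},\bar\omega^t,\mathbf 2+\bar\beta^t)$ is the required run, and $\bar y$ can be the largest state plus one. □

We now realize a threshold system by a problem of the form (1), without $u$ and $\tilde\varphi$. The matrices $Q$ and $C$ are block diagonal, with identical blocks

$$Q_0=\begin{bmatrix}1&1&2&1\\1&1&1&2\\2&1&1&0\\1&2&0&1\end{bmatrix},\qquad C_0=\begin{bmatrix}2&0&1&1\\0&2&1&0\\0&0&1&0\\0&0&1&1\end{bmatrix}.$$

The determinant of $Q_0$ is $7$, and its principal minors of order three are $-1,-1,-4,-4$. Its only singular sets are $\{1,2\}$, $\{1,4\}$ and $\{2,3\}$. Their kernel vectors are

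$$v_a=e_1-e_2,\qquad v_b=e_1-e_4,\qquad v_{b'}=e_2-e_3,$$

which $Q_0$ maps to $(0,0,1,-1)$, $(0,-1,2,0)$ and $(-1,0,0,2)$, respectively. Within one block, where $B=C_0^TC_0$, we obtain the following table for every $c>0$.

| $\xi$ | $(cI-Q_0)\xi$ | Compatible set | Its kernel vector $v$ | $\langle Q_0v,B\Xi^2Q_0v\rangle$ |
|---|---|---|---|---|
| $v_a$ | $(c,-c,-1,1)$ | $\{1,4\}$ | $v_b$ | $B_{22}-2B_{23}=0$ |
| $-v_a$ | $(-c,c,1,-1)$ | $\{2,3\}$ | $v_{b'}$ | $B_{11}-2B_{14}=0$ |
| $v_b$ | $(c,1,-2,-c)$ | $\{1,2\}$ | $v_a$ | $B_{44}-B_{34}=0$ |
| $v_{b'}$ | $(1,c,-c,-2)$ | $\{1,2\}$ | $v_a$ | $B_{33}-B_{34}=2$ |

For $-v_b$ and $-v_{b'}$, the compatible set is $\{3,4\}$, which is nonsingular. The matrix $C_0$ was chosen to produce the three zeros in the last column. They will keep the simulation independent of $c$ and $\zeta$.

Write block $i$ of $\xi$ as $a_iv_a+b_iv_b+b_i'v_{b'}+h_ie_1$, and call $a_i,b_i,b_i'$ its *registers*. The vector $a$ collects all $a_i$, and $b$ collects all $b_i$ and $b_i'$. We denote Euclidean norms in these coordinates by $|\cdot|$, so that $|\xi|^2=|a|^2+|b|^2+|h|^2$.

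A point is *simple* if $h=0$ and each block has at most one nonzero register. All points of the spaces $\mathcal K_F$ are simple. A register is *open* for $F$ if its vector belongs to $\mathcal K_F$. When $F$ is compatible with a simple point, the table gives these rules:

- A positive $a_i$ opens $b_i$, and a negative $a_i$ opens $b_i'$.
- A positive $b_i$ or $b_i'$ opens $a_i$, and a negative one opens nothing.
- A zero block may open any one of its registers, or none.

In every case, an open register is currently zero.

Let $\psi_i$, $i\in\mathcal D$, be the nonconstant sums of at most three terms from $1,y_1,\dots,y_d$, with repetitions allowed. They include the coordinates of $y$. The identity

$$6\alpha\beta\gamma=(\alpha+\beta+\gamma)^3-(\alpha+\beta)^3-(\alpha+\gamma)^3-(\beta+\gamma)^3+\alpha^3+\beta^3+\gamma^3$$

shows that $1$ and the $\psi_i^3$ span the polynomials of degree at most three. We use four kinds of blocks:

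- a *clock* block $0$, which sets the scale;
- a *data* block for each $i\in\mathcal D$, which stores $\psi_i(y)$;
- a *guard* block $\hat\imath$ for each $i\in\mathcal D$, which detects the loss of that value;
- a *test* block for each $j\in\mathcal J$, which reads the sign of $\ell_j(y)$.

We can compute a vector $Y(b)$ of rational linear combinations of the cubes $b_0^3$, $b_i^3$ and $b_j^3$ such that

$$Y(b)=P(y)+E\beta\quad\text{if }b_0=1,\ \ b_i=\psi_i(y)\ (i\in\mathcal D),\ \ b_j=\beta_j\in\{0,1\}\ (j\in\mathcal J). \tag{14}$$

For an affine function $\psi$, write $\psi[b]:=b_0^3\,\psi(Y(b)/b_0^3)$, which is a linear combination of the same cubes. With sums over $i\in\mathcal D$ and $j\in\mathcal J$, define

$$\Theta(b):=b_0^2+\sum_i\big(b_{\hat\imath}^2-b_0^2\big)+\sum_j\big(b_j^2+b_j'^2-b_0^2\big),$$

$$\begin{aligned}S:={}&a_0^3\Big(b_0+\sum_ib_{\hat\imath}+\sum_j(b_j+b_j')\Big)+a_0^2\sum_ia_ib_i\\&+a_0b_0\Theta(b)+\sum_ia_{\hat\imath}(b_i^3-b_0^3)+\sum_ia_i\psi_i[b]+\sum_ja_j\ell_j[b],\end{aligned}$$

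$$T:=\tfrac14|\xi|^4+\tfrac M4\big(|a|^4+|b|^4\big)+\tfrac R2S. \tag{15}$$

The integer $R>0$ will be fixed in Sect. 6, and $M$ is chosen from it as follows. Every monomial of $S$ has bidegree $(3,1)$ or $(1,3)$ in $(a,b)$. So we can compute an integer $\Lambda_0$ such that, for every direction $\dot\xi$ with coordinates $(\dot a,\dot b,\dot h)$,

$$|\langle\nabla^2S(\xi)\dot\xi,\dot\xi\rangle|\le\Lambda_0|\xi||\dot\xi|\big(|a||\dot a|+|b||\dot b|\big).$$

The other terms of (15) contribute at least $|\xi|^2|\dot\xi|^2+M(|a|^2|\dot a|^2+|b|^2|\dot b|^2)$ to the second derivative. Taking $M:=(R\Lambda_0/2)^2$ and applying Young's inequality, we get

$$\langle\nabla^2T(\xi)\dot\xi,\dot\xi\rangle\ge\tfrac12|\xi|^2|\dot\xi|^2.$$

Thus Assumption 3.1 holds. Also $T\ge0$, which gives (2).

**Proposition 5.1** *Let $\zeta^2/c\le\frac14$ be small enough for Proposition 3.1. If $\xi\ne0$ is simple and $F$ is compatible with it, then each open register $\rho$ has the value $R\,\partial_\rho S(\xi)/\Delta_\rho$ in $N_F(\xi)$, where*

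$$\Delta_{a_i}=|\xi|^2+M|a|^2-\frac{2\zeta^2}{c}b_i'^2,\qquad\Delta_{b_i}=\Delta_{b_i'}=|\xi|^2+M|b|^2.$$

*All other coordinates of $N_F(\xi)$ are zero.*

*Proof* A monomial of $S$ is either a register times the cube of another, or $a_ib_i$ times the square of a register from another block. Open registers vanish at $\xi$, each block has at most one of them, and $a_ib_i=0$. Hence all second derivatives of $S$ with respect to open registers vanish at $\xi$. In the open registers, the gradient of $T$ is therefore $\frac R2\nabla S$. Its Hessian there is diagonal, with entries $|\xi|^2+M|a|^2$ or $|\xi|^2+M|b|^2$.

At a simple point, $\xi$ and $Q\xi$ have disjoint supports. So $\Xi^2Q\xi=0$, and the Jacobian of this expression is $\Xi^2Q$. The matrix $QB\Xi^2Q$ is block diagonal, and the last column of the table gives its entries on $\mathcal K_F$. Substituting in (5) proves the claim. □

## 6 Undecidability Results

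Throughout this section, $\zeta^2/c$ is as in Proposition 5.1. A simple point is an *$a$-point* if $b=0$ and $a_0>0$. It is a *$b$-point* if $a=0$ and $b_0>0$. Put $\theta:=R/|\xi|^2$. In a limit step from an $a$-point, the following registers receive, if they are open, the values

$$b_0,\ b_{\hat\imath},\ b_j,\ b_j'\leftarrow\theta a_0^3,\qquad b_i\leftarrow\theta a_0^2a_i. \tag{16}$$

All other registers become zero. In the step from the resulting $b$-point, the open registers receive

$$a_0\leftarrow\theta b_0\Theta(b),\quad a_{\hat\imath}\leftarrow\theta(b_i^3-b_0^3),\quad a_i\leftarrow\theta\psi_i[b],\quad a_j\leftarrow\theta_j\ell_j[b], \tag{17}$$

where $\theta\le\theta_j\le2\theta$.

Local convergence concerns all starting points and all ways of breaking ties. We must therefore show that every long-lived limit sequence follows a run.

**Proposition 6.1** *If the lengths of the runs are bounded, then there is $\bar k$ such that $\xi^{\bar k}=0$ for every limit sequence.*

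*Proof* Consider a limit sequence with $\xi^{\bar k}\ne0$. Its points of indices $1,\dots,\bar k$ are simple and nonzero. Only monomials that are linear in an open register contribute to its new value. Inspecting $S$, we find that every step from a simple point satisfies

$$a_0=0\Rightarrow b^+=0,\qquad b=0\Rightarrow a^+=0,\qquad b_0=0\Rightarrow a_0^+=0. \tag{18}$$

If $a_0=b_0=0$, the sequence thus vanishes two steps later. By the opening rules, a negative $a_0$ or $b_0$ leads to $a_0=b_0=0$ in one step. So $a_0$ and $b_0$ are alternately positive for $1\le k\le\bar k-3$. By (18), the points with $3\le k\le\bar k-3$ are alternately $a$-points and $b$-points, and each of these $b$-points follows an $a$-point.

At such a $b$-point, (16) shows that each $b_{\hat\imath}$ and each $b_j+b_j'$ equals $0$ or $b_0$. Call the point *complete* if they all equal $b_0$. Then $\Theta(b)=b_0^2$ at complete points, and $\Theta(b)\le0$ at the others. By (17), every $b$-point in this range that is followed by an $a$-point is complete.

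Take three consecutive complete $b$-points. Denote the first two by $b$ and $\tilde b$, and the $a$-point between them by $a$. Since $b_{\hat\imath}>0$, the register $a_{\hat\imath}$ was open. Since $\tilde b_{\hat\imath}\ne0$, its value was not negative. Hence $b_i\ge b_0>0$ for all $i\in\mathcal D$. The same argument, applied to the second and third points, gives $\tilde b_i\ge\tilde b_0>0$.

It follows that all data and test blocks opened their $a$-registers in the step from $b$. With $y:=Y(b)/b_0^3$, we get $a_i=a_0\psi_i(y)$, and $a_j$ has the sign of $\ell_j(y)$. Completeness of $\tilde b$ and the opening rules show that $\beta_j:=\tilde b_j/\tilde b_0$ defines a signature of $y$. As $\tilde b_i\ne0$, this register was open, and (16) gives $\psi_i(y)=\tilde b_i/\tilde b_0\ge1$. Thus $y\in[1,\infty)^d$ and, by (14),

$$Y(\tilde b)/\tilde b_0^3=P(y)+E\beta.$$

The successive vectors $y$ form a run of length at least $\bar k/2-6$. This bounds $\bar k$. □

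In the other direction, the simulation must survive the error in Proposition 3.1. We achieve this by taking $R$ large.

**Proposition 6.2** *From the threshold system and $\bar y$, one can compute an integer $R$, independent of $c$ and $\zeta$, such that the origin is not stable whenever a run as in Lemma 5.1(b) exists.*

*Proof* Given such a run, start a limit sequence $\bar\xi^k$ at the $a$-point

$$a_0=a_{\hat\imath}=\varepsilon,\qquad a_i=\varepsilon\psi_i(y^0),\qquad a_j=\varepsilon\ell_j(y^0),$$

where $\varepsilon>0$. By (14), (16), (17) and induction, $\bar\xi^{2t+1}$ is a complete $b$-point with $b_i/b_0=\psi_i(y^t)$ and $b_j/b_0=\beta_j^t$. Likewise, $\bar\xi^{2t+2}$ is an $a$-point with

$$\frac{a_i}{a_0}=\psi_i(y^{t+1})\ge2,\qquad\frac{a_{\hat\imath}}{a_0}=\psi_i(y^t)^3-1\ge7,\qquad\frac{a_j}{a_0\,\ell_j(y^{t+1})}\in[1,2].$$

So every block has one nonzero register. The absolute value of its ratio to the clock register is bounded away from zero, and it has an upper bound computable from the system and $\bar y$.

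Put $r_k:=|\bar\xi^k|$. The lower bounds show that only one set $F_k$ is compatible with $\bar\xi^k$, and that the entries of $(cI-Q)\bar\xi^k/r_k$ stay uniformly away from zero. Each step cubes the clock value and multiplies it by $R/r_k^2$. The upper bounds therefore give a computable rational $\mu>0$, independent of $R$, $M$, $c$ and $\zeta$, such that

$$r_{k+1}\ge R\mu\,r_k. \tag{19}$$

Let $X_k$ be the subspace spanned by the nonzero registers of $\bar\xi^k$, so that $X_{k+1}=\mathcal K_{F_k}$. At points of $X_k$ compatible with $F_k$, the terms containing $M$ in Proposition 5.1 vanish. At those points $N_{F_k}=R\Psi_k$, where each coordinate of $\Psi_k$ is zero or has the form

$$\frac{\partial_\rho S(\xi)}{|\xi|^2-\gamma b_i'^2},\qquad0\le\gamma\le\tfrac12.$$

All such maps are homogeneous of degree one, and their denominators are at least $\frac12$ on the unit sphere. From the coefficients of $S$, we can thus compute a common Lipschitz constant $\Lambda$ for them. Choose $R$ such that

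$$R\mu\ge2,\qquad(R\mu)^2\ge1+R\Lambda. \tag{20}$$

This choice does not require knowing whether the run exists.

Now fix $c$ and $\zeta$. Let $K_0$ be the constant of the remainder in Proposition 3.1, and let $\Lambda_1\ge1$ be a global Lipschitz constant for all $N_F$, both in the norm $|\cdot|$. Set $K_1:=4K_0$ and $K_2:=\Lambda_1K_1$. Let $\xi^k$ be the Newton sequence with $\xi^0=\bar\xi^0$. We claim that there is $\bar r>0$, independent of $\varepsilon$, such that whenever $r_k\le\bar r$, some $\eta^k\in X_k$ satisfies

$$|\xi^k-\eta^k|\le K_1r_k^2,\qquad|\eta^k-\bar\xi^k|\le K_2r_k^2. \tag{21}$$

For $k=0$, take $\eta^0=\bar\xi^0$. Suppose that (21) holds at $k$. If $\bar r$ is small, then $r_k/2\le|\xi^k|\le2r_k$, the set $F_k$ is compatible with $\eta^k$, and by (3) it is the only admissible set at $\xi^k$. Put $\eta^{k+1}:=N_{F_k}(\xi^k)\in X_{k+1}$. Then $|\xi^{k+1}-\eta^{k+1}|\le4K_0r_k^2\le K_1r_{k+1}^2$. Moreover, by (19) and (20),

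$$|\eta^{k+1}-\bar\xi^{k+1}|\le\Lambda_1|\xi^k-\eta^k|+R\Lambda|\eta^k-\bar\xi^k|\le(1+R\Lambda)K_2r_k^2\le K_2r_{k+1}^2.$$

This proves the claim.

For small $\varepsilon$, there is a last $k$ with $r_k\le\bar r$. Since $r_{k+1}\le\Lambda_1r_k$, this index satisfies $|\xi^k|\ge\bar r/(2\Lambda_1)$. The bound does not depend on $\varepsilon$, so the origin is not stable. □

The main theorem follows from these two propositions.

**Theorem 6.1** *From a Turing machine, one can compute an instance of* (NLP) *with a quartic objective, linear constraints and rational coefficients, in which the origin is the global minimizer and the only KKT point, and satisfies Assumption 2.1. For all $\zeta\ge0$ and $c>0$ with $\zeta^2/c$ sufficiently small, the Newton steps are well defined near the origin, and:*

(a) *If the machine is mortal, the method is locally convergent with an R-superlinear rate.*

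(b) *Otherwise, the origin is not stable.*

*Proof* Apply Lemma 5.1, take $R$ from Proposition 6.2, and define $T$ by (15). The properties of the origin were verified in Sects. 3 and 5, and the steps are well defined by Proposition 3.1. Part (a) follows from Proposition 6.1 and Lemma 3.1. Part (b) is Proposition 6.2. □

**Corollary 6.1** *Fix $\zeta\ge0$. Consider the problems with a rational quartic objective and rational linear constraints whose only KKT point is the origin and satisfies Assumption 2.1.*

(a) *No algorithm decides, for these problems, whether the method is locally convergent for all large $c$.*

(b) *Any decidable condition that guarantees stability for all large $c$ rejects infinitely many of these problems on which, for all large $c$, the method is locally convergent with an R-superlinear rate.*

*Proof* By Theorem 6.1, an algorithm as in (a) would decide mortality. If a condition as in (b) rejected only finitely many such problems, accepting those as exceptions would also decide mortality. Both conclusions contradict Theorem 5.1. □

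The results do not depend on the regularization of the multipliers estimate.

**Corollary 6.2** *Consider the undamped semismooth Newton method for the system $\min\{\xi,\nabla_\xi\varphi\}=0$, $\nabla_u\varphi=0$, associated with minimizing $\varphi(\xi,u)$ subject to $\xi\ge0$. At solutions satisfying Assumption 2.1, it can exhibit the repulsion of Theorem 4.1, and its local convergence is undecidable for rational quartic $\varphi$.*

*Proof* For $\zeta=0$, the maps (4) are the pieces of $(\min\{c\xi,\nabla_\xi\varphi\},\partial_u\varphi)$. Use Theorem 4.1 and replace $\varphi$ by $\varphi/c$. For the second claim, use Theorem 6.1 with $c=1$. □

## 7 Conclusion

Under LICQ and for large penalty parameters, weak regularity gives fast local convergence of the Gauss–Newton method of [1]. Assumption 2.1 can replace it when at most two constraints are degenerate, but with three it allows a repelling solution. Weak regularity is not necessary for R-superlinear local convergence, as the problems in Theorem 6.1(a) show, and no decidable condition closes the gap.

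The examples are not generic, since they rely on exactly singular principal submatrices. The undecidability theorem concerns undamped steps, and its number of variables grows with the machine. We do not know whether it persists in a fixed dimension, or whether the convergence rate of the line search algorithm is also undecidable.
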